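\documentclass[twocolumn]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsfonts}
\newcommand{\Rev}{\operatorname{Rev}}
\newcommand{\Top}{\operatorname{Top}}

\begin{document}
\title{Five Bidders Suffice for Unbundling in Second-Price Auctions of Subcarriers and Other Objects with Independent Log-Concave Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A relay that sells OFDM subcarriers in second-price auctions must decide whether to bundle them. Bundling pays when there are two bidders, and the number of bidders at which it stops paying depends on the value distributions. We ask whether one number is enough for all fading models with log-concave values. For independent, identically distributed bidders with additive values and no reserve price, that number is five. With five or more bidders, merging two bundles never raises expected revenue if the objects have independent log-concave values, however many objects there are and however different their distributions. With four bidders this fails. Separate sale also remains the best partition for Rayleigh-faded subcarriers with arbitrary frequency correlation. Both results follow from a general criterion. An auction whose revenue is a smooth unimodal weighting of value quantiles favors separate sale for all independent log-concave values if and only if it does so for two independent unit exponential values. The criterion also yields the exact threshold for a Poisson number of bidders.
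\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{ooperative} relaying among self-interested users requires that helpers be paid, and auctions are a decentralized way to set the price. In an orthogonal frequency-division multiplexing (OFDM) system the helper has many subcarriers to sell, and it can offer them one at a time or in bundles. A bundle averages out the fading. This raises the price when it is set by a bidder with a low value, and lowers it when it is set by a bidder with a high value. The better format therefore depends on the amount of competition.

Mukherjee and Kwon \cite{MK} studied this choice for exponentially distributed subcarrier values. They conjectured that the helper prefers the pure bundle when the number of bidders is below a threshold $N_a^*$, and they obtained $N_a^*=7$ numerically. Their calculation raises a broader question. Is there a single number of bidders beyond which bundling never pays, regardless of the fading law, the number and relative strengths of the subcarriers, and the partition? If so, a helper that expects enough bidders can choose its format without knowing the channel statistics.

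The closest earlier work is by Palfrey \cite{Palfrey} and Chakraborty \cite{Chakraborty}. Palfrey proved that a seller with two bidders prefers to bundle, and observed that more bidders favor unbundling. Chakraborty used quantile comparisons to obtain a critical number of bidders for a given pair of objects; that number depends on the pair. Subramaniam and Venkatesh \cite{SV} examined a parametric model of two complements or substitutes. For symmetric values, three bidders are a break-even point, because the expected median of three draws equals the mean. Comparisons based on peakedness \cite{Proschan}, \cite{FN} also rely on symmetry, whereas fading gains are strongly skewed. We know of no earlier threshold that holds uniformly over asymmetric log-concave values.

Other work addresses different comparisons. Jehiel, Meyer-ter-Vehn, and Moldovanu \cite{Jehiel} increase revenue by letting the partition depend on the bids, and Ghosh, Nazerzadeh, and Sundararajan \cite{Ghosh} approximate the best partition for given valuations. The literature on competition complexity \cite{DRWX}, \cite{Huang} asks how many extra bidders a simple auction needs to match an optimal mechanism. Here the partition is fixed before bidding, and all formats face the same bidders.

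The main results, for symmetric additive bidders and no reserve price, are as follows.
\begin{itemize}
\item We show that an object with a monotone hazard rate gains no more from being bundled with an independent log-concave object than a suitably scaled exponential object does (Theorem~1). This holds for every auction whose revenue is a smooth unimodal weighting of quantiles.
\item We deduce that such an auction favors separate sale for all independent log-concave values exactly when it does so for two unit exponential values (Theorem~2).
\item For the second-price auction this happens exactly when there are at least five bidders (Theorem~3). The conclusion extends to correlated Rayleigh subcarriers (Theorem~4). In particular, the threshold in the exponential model of \cite{MK} is at most five rather than seven.
\item For a Poisson number of bidders, we characterize the exact threshold on the mean and show that it is below five (Theorem~5).
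\end{itemize}

The proofs use sign-change arguments in the tradition of van Zwet's convex transformations \cite{vanZwet}. Tail comparisons for weighted sums of gamma variables, which are related to Proposition~3 below, appear in \cite{SB} and \cite{Yu}.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:back} expresses revenue through quantiles. Section~\ref{sec:two} proves the criterion for two objects, and Section~\ref{sec:many} derives the thresholds. Section~\ref{sec:disc} treats multiple copies and the role of the assumptions. Section~\ref{sec:num} gives numerical values, and Section~\ref{sec:conc} concludes.

\emph{Notation}: Throughout, $S$ and $T$ are exponential variables with mean one, independent of each other and of all other variables. We write $x_+=\max(x,0)$ and $H_n=\sum_{j=1}^n 1/j$. All values are assumed integrable.

\section{COOPERATIVE SYSTEM MODEL}\label{sec:model}

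\subsection{Bundled Sale of Subcarriers}
A helper sells $K$ objects to $n\geq 2$ bidders under the following assumptions.
\begin{enumerate}
\item[(\emph{A}1)] The bidders' private value vectors are independent copies of $(X_1,\ldots,X_K)$.
\item[(\emph{A}2)] The value of a bundle $\mathcal B$ is $X_{\mathcal B}=\sum_{k\in\mathcal B}X_k$.
\item[(\emph{A}3)] Before bidding, the helper partitions the objects into bundles. Each bundle is sold in its own second-price auction, with no reserve price and no abstention.
\end{enumerate}
Truthful bidding is a dominant strategy \cite{Krishna}. A bundle with value $Z$ therefore earns $\Rev_n(Z)$, the expected second-highest of $n$ independent copies of $Z$. The revenue of a partition is the sum over its bundles. The proofs do not require values to be nonnegative; a negative price is counted as such.

\subsection{Value Distributions}
A value $X$ has a \emph{monotone hazard rate} (MHR) if $x\mapsto\Pr(X>x)$ is log-concave on $\mathbb R$. Following \cite{DKW}, it is \emph{bi-log-concave} if both $X$ and $-X$ are MHR. It is \emph{log-concave} if it has a log-concave density. We use two standard facts.
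\begin{enumerate}
\item[(\emph{F}1)] Marginals and convolutions of log-concave functions are log-concave \cite{Prekopa}. Hence log-concave values are bi-log-concave, and independent sums of log-concave values are log-concave.
\item[(\emph{F}2)] The sum of two independent MHR variables is MHR \cite{BMP}. (For variables unbounded below, condition on exceeding $-M$ and let $M\to\infty$.) By reflection, the same holds for bi-log-concave variables.
\end{enumerate}
Log-concave values include the signal-to-noise ratio (SNR) under Rayleigh fading and under Nakagami fading with parameter at least one. They also include the difference of two independent Rayleigh SNRs, which is the private value used in \cite{MK}.

\section{AUCTION-THEORETIC BACKGROUND}\label{sec:back}

\subsection{Revenue as a Weighted Quantile}
Let $q_Z(u)=\inf\{z:\Pr(Z>z)\leq u\}$ for $0<u<1$. For a nondecreasing $g\in C^2[0,1]$ with $g(0)=0$, define
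\begin{equation}
\Rev_g(Z)=\int_0^1 q_Z(u)\,g'(u)\,du. \label{eq:rev}
\end{equation}
We call $g$ \emph{S-shaped} if, for some $m\in(0,1)$, we have $g''\geq0$ on $[0,m]$ and $g''\leq 0$ on $[m,1]$. The weight $g'$ is then unimodal. The second-price auction corresponds to
\begin{equation}
g_n'(u)=n(n-1)\,u(1-u)^{n-2},
\end{equation}
and $g_n$ is S-shaped for $n\geq3$, with $m=1/(n-1)$.

We have $\Rev_g(\alpha Z)=\alpha\Rev_g(Z)$ for $\alpha\geq0$, and
\begin{equation}
|\Rev_g(Z)-\Rev_g(Z')|\leq \|g'\|_\infty\,E|Z-Z'|. \label{eq:lip}
\end{equation}
Functionals of the form (\ref{eq:rev}) are known as distortion risk measures. They are subadditive over all pairs of variables only when $g$ is concave \cite{FSS}, and $g_n$ is never concave.

\subsection{Tail Integrals}
For $0\leq a\leq 1$, let $\Top_a(Z)=\int_0^a q_Z(u)\,du$. If $Z$ has a density and $0<a<1$, then
\begin{align}
\Top_a(Z)&=\max_{\Pr(A)=a}E[Z\mathbf 1_A] \label{eq:max}\\
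&=\min_{z}\left\{az+E(Z-z)_+\right\}. \label{eq:min}
\end{align}
The maximum is attained only at $A=\{Z>q_Z(a)\}$, up to null sets, and the minimum is attained at $z=q_Z(a)$ \cite{RU}. Integration by parts in (\ref{eq:rev}) gives
\begin{equation}
\Rev_g(Z)=g'(1)\,E[Z]-\int_0^1\Top_a(Z)\,g''(a)\,da. \label{eq:parts}
\end{equation}

\section{TWO-OBJECT BUNDLES}\label{sec:two}

\subsection{Reduction to Exponential Values}
We compare the effect of adding $Y$ to $X$ with the effect of adding $Y$ to $\alpha S$. In terms of tail integrals, the difference is
\begin{multline}
\Delta_\alpha(a)=\left[\Top_a(X+Y)-\Top_a(X)\right]\\
-\left[\Top_a(\alpha S+Y)-\Top_a(\alpha S)\right].
\end{multline}
The key fact is that $\Delta_\alpha$ can only cross zero downward.

\emph{Proposition 1}: Let $X$ be MHR and $Y$ bi-log-concave. Suppose that they are independent and have positive continuous densities on $\mathbb R$. If $\alpha>0$, $0<a<1$, and $\Delta_\alpha(a)=0$, then $\Delta_\alpha'(a)<0$.

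\emph{Proof}: The four quantile functions involved are continuous, so $\Delta_\alpha$ is $C^1$ on $(0,1)$. Shifting $X$ or $\alpha S$ by a constant does not change $\Delta_\alpha$. Put $t=\ln(1/a)$, shift $X$ so that $q_X(a)=0$, and let $\tilde X=\alpha(S-t)$, so that $q_{\tilde X}(a)=0$ as well. Define
\begin{align*}
\delta(x)&=\Pr(\tilde X>x)-\Pr(X>x),\\
k(z)&=E\int_0^{z-Y}\delta(x)\,dx .
\end{align*}

\emph{Step 1: If $E[\delta(z-Y)]\leq 0$, then $k(z)\neq0$.} Let $W=z-Y$, with density $p$. By Fubini's theorem,
\begin{equation}
k(z)=\int_0^\infty\!\delta\, r_1\, p\,dx-\int_{-\infty}^0\!\delta\, r_2\, p\,dx, \label{eq:k}
\end{equation}
where $r_1(x)=\Pr(W>x)/p(x)$ and $r_2(x)=\Pr(W\leq x)/p(x)$. Since $W$ is bi-log-concave, $r_1$ is nonincreasing and $r_2$ is nondecreasing. Our hypothesis reads $\int\delta p\,dx\leq0$.

The function $\Lambda(x)=-\ln\Pr(X>x)$ is positive and convex, while $-\ln\Pr(\tilde X>x)=(t+x/\alpha)_+$. Hence $\delta(x)<0$ exactly when $\Lambda(x)-t-x/\alpha<0$. This last function is convex and vanishes at $0$. The set $I=\{\delta<0\}$ is therefore empty or an open interval with $0$ as an endpoint. Also $\delta>0$ on $(-\infty,-\alpha t]$, so the hypothesis rules out an empty $I$.

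Suppose that $I=(0,x_1)$. Then $\int_{-\infty}^0\delta p\,dx>0$, so $\int_0^\infty\delta p\,dx<0$. If $x_1<\infty$, the monotonicity of $r_1$ gives
\[
\int_0^\infty\delta\, r_1\,p\,dx\leq r_1(x_1)\int_0^\infty\delta\, p\,dx<0 .
\]
If $x_1=\infty$, the left side is negative because $\delta<0$ throughout. The second integral in (\ref{eq:k}) is positive, so $k(z)<0$.

Suppose instead that $I=(x_1,0)$, where necessarily $x_1\geq-\alpha t$. Convexity gives $\delta>0$ on $(0,\infty)$, so $\int_{-\infty}^0\delta p\,dx<0$. The monotonicity of $r_2$ gives
\[
\int_{-\infty}^0\delta\, r_2\,p\,dx\leq r_2(x_1)\int_{-\infty}^0\delta\, p\,dx<0 .
\]
The first integral in (\ref{eq:k}) is positive, so $k(z)>0$.

\emph{Step 2: Comparison of quantiles.} Let $z_1=q_{X+Y}(a)$ and $z_2=q_{\tilde X+Y}(a)$, so that $\Delta_\alpha'(a)=z_1-z_2$. Define
\[
M(z)=az+E(X+Y-z)_+-E[X_+],
\]
and define $\tilde M$ in the same way with $\tilde X$ in place of $X$. Since $E(X-x)_+-E[X_+]=-\int_0^x\Pr(X>s)\,ds$, conditioning on $Y$ shows that $M-\tilde M=k$.

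By (\ref{eq:min}), $z_1$ minimizes $M$ and $z_2$ minimizes $\tilde M$. The two minima differ by $\Delta_\alpha(a)=0$. Hence $k(z_1)\leq0\leq k(z_2)$. If $z_1\geq z_2$, then $k$ has a zero $z\in[z_2,z_1]$, and there
\begin{align*}
E[\delta(z-Y)]&=\Pr(\tilde X+Y>z)-\Pr(X+Y>z)\\
&\leq a-a=0 .
\end{align*}
This contradicts Step 1, so $z_1<z_2$. $\blacksquare$

We now choose $\alpha$ so that the crossing occurs at the inflection point of $g$.

\emph{Theorem 1}: Let $g$ be S-shaped, and let $X$ be MHR and $Y$ bi-log-concave and independent of $X$. Then
\begin{multline}
\Rev_g(X+Y)-\Rev_g(X)\\
\leq\sup_{\alpha\geq0}\left\{\Rev_g(\alpha S+Y)-\alpha\Rev_g(S)\right\}. \label{eq:thm1}
\end{multline}

\emph{Proof}: Add independent Gaussian noise of small variance to each of $X$ and $Y$. This preserves the hypotheses by (\emph{F}1). By (\ref{eq:lip}), both sides of (\ref{eq:thm1}) converge as the variance tends to zero. We may thus assume positive continuous densities on $\mathbb R$.

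The events that maximize (\ref{eq:max}) at level $m$ for $X$, $Y$, and $X+Y$ are half-planes with different normals, and the joint density is positive. Evaluating $X+Y$ on the maximizer for $X$, and each of $X$ and $Y$ on the maximizer for $X+Y$, gives the strict inequalities
\begin{equation}
mE[Y]<\Top_m(X+Y)-\Top_m(X)<\Top_m(Y). \label{eq:between}
\end{equation}
The function $\omega(\alpha)=\Top_m(\alpha S+Y)-\Top_m(\alpha S)$ is continuous, and $\omega(0)=\Top_m(Y)$. Put $\tau=\ln(1/m)$ and take $z=\alpha\tau$ in (\ref{eq:min}). Then
\[
\omega(\alpha)\leq E\left[(\alpha(S-\tau)+Y)_+-(\alpha(S-\tau))_+\right].
\]
By dominated convergence, the right side tends to $mE[Y]$ as $\alpha\to\infty$. In view of (\ref{eq:between}), there is an $\alpha\in(0,\infty)$ with $\Delta_\alpha(m)=0$.

By Proposition 1, $m$ is the only zero of $\Delta_\alpha$ in $(0,1)$, and $\Delta_\alpha$ is positive on $(0,m)$ and negative on $(m,1)$. Thus $\Delta_\alpha g''\geq0$. The means cancel in (\ref{eq:parts}), which leaves
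\begin{multline*}
\left[\Rev_g(X+Y)-\Rev_g(X)\right]\\
-\left[\Rev_g(\alpha S+Y)-\Rev_g(\alpha S)\right]\\
=-\int_0^1\Delta_\alpha(a)\,g''(a)\,da\leq0. \quad\blacksquare
\end{multline*}

\subsection{Two Exponential Values}
It remains to remove the dependence on the two scales. By homogeneity, we may consider $\alpha S+\beta T$ with $\alpha\geq\beta>0$ and $\alpha\beta=1$. Put $\sigma=\alpha+\beta\geq2$ and
\[
Q_\sigma(t)=q_{\alpha S+\beta T}(e^{-t}),\qquad v_\sigma(t)=-Q_\sigma''(t).
\]

\emph{Proposition 2}: We have $Q_\sigma(0+)=0$, $Q_\sigma'(\infty)=\alpha$, and $v_\sigma>0$. Moreover, $v_\sigma/v_2$ is nonincreasing on $(0,\infty)$.

\emph{Proof}: See the appendix.

\emph{Proposition 3}: Let $g$ be S-shaped, and suppose that
\begin{equation}
\Rev_g(S+T)\leq2\Rev_g(S). \label{eq:test}
\end{equation}
Then $\Rev_g(\alpha S+\beta T)\leq(\alpha+\beta)\Rev_g(S)$ for all $\alpha,\beta\geq0$. If (\ref{eq:test}) is strict, then so is this inequality whenever $\alpha,\beta>0$.

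\emph{Proof}: The case $\alpha\beta=0$ is trivial, so we normalize as above. Proposition 2 gives
\[
Q_\sigma(t)=\alpha t+\int_0^\infty\min(t,c)\,v_\sigma(c)\,dc .
\]
Let $\rho=\Rev_g(S)=\int_0^1 g(u)u^{-1}du$. Since $\alpha S+\beta T$ is distributed as $Q_\sigma(S)$, Tonelli's theorem yields
\begin{align*}
\alpha+\beta&=\alpha+\int_0^\infty(1-e^{-c})\,v_\sigma(c)\,dc,\\
\Rev_g(\alpha S+\beta T)&=\alpha\rho+\int_0^\infty\!\int_{e^{-c}}^1\frac{g(u)}{u}\,du\;v_\sigma(c)\,dc .
\end{align*}
Therefore
\begin{equation}
(\alpha+\beta)\rho-\Rev_g(\alpha S+\beta T)=\int_0^\infty\Gamma(c)\,v_\sigma(c)\,dc, \label{eq:gapint}
\end{equation}
where $\Gamma(c)=\int_{e^{-c}}^1\left(\rho-g(u)/u\right)du$. Note that $\Gamma(0)=\Gamma(\infty)=0$.

The function $ug'(u)-g(u)$ vanishes at $0$ and has derivative $ug''(u)$. It is thus first nonnegative and then nonpositive, so $g(u)/u$ is unimodal. Consequently $\Gamma$ is nondecreasing, nonincreasing, and nondecreasing on three consecutive intervals, some of which may be empty. Given its end values, there is a $c_0\in[0,\infty]$ such that $\Gamma\geq0$ before $c_0$ and $\Gamma\leq0$ after $c_0$.

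Condition (\ref{eq:test}) states that $\int\Gamma v_2\,dc\geq0$. If $c_0=0$, this forces $\Gamma\equiv0$, and (\ref{eq:test}) is an equality. If $c_0=\infty$, both claims follow from (\ref{eq:gapint}) and $v_\sigma>0$. Otherwise, Proposition 2 gives
\[
\int_0^\infty\Gamma v_\sigma\,dc\geq\frac{v_\sigma(c_0)}{v_2(c_0)}\int_0^\infty\Gamma v_2\,dc,
\]
which proves both claims. $\blacksquare$

\emph{Theorem 2}: Let $g$ be S-shaped. The inequality
\begin{equation}
\Rev_g(X+Y)\leq\Rev_g(X)+\Rev_g(Y) \label{eq:sub}
\end{equation}
holds for every MHR $X$ and every bi-log-concave $Y$ independent of $X$ if and only if (\ref{eq:test}) holds. The same equivalence holds with $X$ and $Y$ restricted to log-concave values.

\emph{Proof}: Necessity is the case $X=S$, $Y=T$. For sufficiency, fix $\alpha\geq0$ and apply Theorem 1 with $Y$ as the MHR variable and $\alpha S$ as the bi-log-concave one. Together with Proposition 3, this gives
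\begin{align*}
&\Rev_g(\alpha S+Y)-\Rev_g(Y)\\
&\quad\leq\sup_{\beta\geq0}\left\{\Rev_g(\beta T+\alpha S)-\beta\Rev_g(T)\right\}\leq\alpha\Rev_g(S).
\end{align*}
The right side of (\ref{eq:thm1}) is therefore at most $\Rev_g(Y)$. A second application of Theorem 1, now to $X$ and $Y$, gives (\ref{eq:sub}). $\blacksquare$

\section{MULTIPLE-OBJECT BUNDLES}\label{sec:many}

We first give a simple sufficient condition for (\ref{eq:test}). Let $t_0$ be the positive root of $e^t=1+2t$. Since $e^{1.25}<3.5$ and $e^{1.26}>3.52$, we have $1.25<t_0<1.26$.

\emph{Proposition 4}: If $g(1)=1$ and $\Rev_g(S)\geq t_0$, then
\[
2\Rev_g(S)-\Rev_g(S+T)\geq0.6\left(\Rev_g(S)-t_0\right).
\]

\emph{Proof}: Put $d(t)=2t-Q_2(t)$. Since $\Pr(S+T>x)=(1+x)e^{-x}$, the function $Q_2$ is the inverse of $x-\ln(1+x)$, and $Q_2'=1+1/Q_2$. Thus $d$ is strictly convex, vanishes at $0$ and $t_0$, and has $d'(t_0)=1-1/(2t_0)>0.6$. By (\ref{eq:rev}),
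\begin{equation}
2\Rev_g(S)-\Rev_g(S+T)=\int_0^1 d(-\ln u)\,g'(u)\,du. \label{eq:d}
\end{equation}
Bounding $d$ below by its tangent at $t_0$ gives the claim. $\blacksquare$

\subsection{Known Number of Bidders}

\emph{Theorem 3}: Assume (\emph{A}1)--(\emph{A}3). Let $X_1,\ldots,X_K$ be independent and log-concave. More generally, let them be independent, with one MHR and the rest bi-log-concave. If $n\geq5$, then any two disjoint bundles satisfy
\[
\Rev_n(X_{\mathcal B\cup\mathcal B'})\leq\Rev_n(X_{\mathcal B})+\Rev_n(X_{\mathcal B'}).
\]
In particular, separate sale maximizes revenue over all partitions. For each $n\in\{2,3,4\}$, bundling two independent unit exponential objects is strictly better than selling them separately.

\emph{Proof}: Let $G_n=2\Rev_n(S)-\Rev_n(S+T)$. We have $\Rev_n(S)=H_n-1$, and $H_5-1=77/60>1.26$. Proposition 4 gives
\begin{equation}
G_n\geq0.6\,(H_n-2.26)>0,\qquad n\geq5. \label{eq:Gn}
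\end{equation}
By (\emph{F}2), one of $X_{\mathcal B}$ and $X_{\mathcal B'}$ is bi-log-concave and the other is MHR. Theorem 2 therefore applies.

For the last claim, expanding $g_n$ gives
\begin{equation}
\Rev_n(S+T)=\sum_{j=2}^n(-1)^j(j-1)\binom nj\mu_j, \label{eq:exact}
\end{equation}
where $\mu_j=\int_0^\infty(1+x)^je^{-jx}dx$. With $\mu_2=5/4$, $\mu_3=26/27$, and $\mu_4=103/128$, we obtain
\begin{equation}
G_2=-\frac14,\quad G_3=-\frac{17}{108},\quad G_4=-\frac{151}{3456}. \label{eq:small}
\end{equation}
All three are negative. $\blacksquare$

\subsection{Correlated Subcarriers}
On a channel with finitely many delay taps, the subcarrier gains are correlated, so Theorem 3 does not apply to them directly. Let $\mathbf h_1,\ldots,\mathbf h_J$ be independent, circularly symmetric complex Gaussian vectors in $\mathbb C^K$ with mean zero and a common covariance matrix $\mathbf C$. For real constants $a_1,\ldots,a_J$, consider the values
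\begin{equation}
X_k=\sum_{l=1}^J a_l\,|h_{l,k}|^2 . \label{eq:corr}
\end{equation}
With $J=1$ and $a_1>0$, this is the Rayleigh SNR. With $J=2$ and $a_1>0>a_2$, it is the difference between the helper-link and direct-link SNRs, for links with the same frequency correlation.

\emph{Theorem 4}: Assume (\emph{A}1)--(\emph{A}3) with values (\ref{eq:corr}) and any $\mathbf C$. If $n\geq5$, then every bundle satisfies
\[
\Rev_n(X_{\mathcal B})\leq\sum_{k\in\mathcal B}\Rev_n(X_k).
\]
If $J=1$ and $a_1>0$, the inequality is strict whenever the principal submatrix $\mathbf C_{\mathcal B}$ has rank at least two.

\emph{Proof}: Let $V=\sum_l a_lS_l$, where the $S_l$ are independent unit exponentials. Then $V$ is log-concave or zero, and $X_k$ is distributed as $C_{kk}V$. Let $\lambda_1\geq\lambda_2\geq\cdots\geq0$ be the eigenvalues of $\mathbf C_{\mathcal B}$. Apply the unitary matrix that diagonalizes $\mathbf C_{\mathcal B}$ to the restriction of each $\mathbf h_l$ to $\mathcal B$. This preserves norms and makes the coordinates independent. Hence $X_{\mathcal B}$ is distributed as $\sum_j\lambda_jV_j$, where the $V_j$ are independent copies of $V$. By Theorem 3,
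\[
\Rev_n(X_{\mathcal B})\leq\sum_j\lambda_j\Rev_n(V)=\sum_{k\in\mathcal B}C_{kk}\Rev_n(V).
\]
For strictness, first split off the terms with $j>2$ by Theorem 3. Then apply the strict form of Proposition 3 to the first two terms, using (\ref{eq:Gn}). $\blacksquare$

\subsection{Uncertain Number of Bidders}
Now let the number of bidders be Poisson with mean $\zeta>0$ and independent of the values. The revenue is zero if fewer than two bidders appear. The expected revenue then has the form (\ref{eq:rev}) with $g'(u)=\zeta^2ue^{-\zeta u}$.

\emph{Theorem 5}: The equation
\begin{equation}
\sum_{n\geq2}G_n\frac{\zeta^n}{n!}=0 \label{eq:poisson}
\end{equation}
has a unique positive root $\zeta^*$, and $1<\zeta^*<5$. If $\zeta\geq\zeta^*$, separate sale maximizes expected revenue over all partitions, both for the values of Theorem 3 and for those of Theorem 4. If $\zeta<\zeta^*$, bundling two independent unit exponential objects is strictly better than selling them separately.

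\emph{Proof}: Let $G(\zeta)=2\Rev_g(S)-\Rev_g(S+T)$, which is $e^{-\zeta}$ times the left side of (\ref{eq:poisson}). Put $u_0=e^{-t_0}$. By (\ref{eq:d}),
\[
\zeta^{-2}e^{\zeta u_0}G(\zeta)=\int_0^1 d(-\ln u)\,u\,e^{\zeta(u_0-u)}du .
\]
The factor $d(-\ln u)$ has the sign of $u_0-u$, so the right side is strictly increasing in $\zeta$. It remains to locate a sign change.

We have $G_n\leq H_n-1\leq n-1$, so (\ref{eq:small}) gives
\[
e\,G(1)\leq-\frac18+\sum_{n\geq5}\frac{n-1}{n!}=-\frac18+\frac1{24}<0 .
\]
At $\zeta=5$, the terms of (\ref{eq:poisson}) with $n\leq4$ sum to more than $-7.55$. By (\ref{eq:Gn}), we have $G_5>0$, $G_6>0.11$, and $G_n>0.19$ for $n\geq7$. Since $5^6/6!>21$ and $\sum_{n\geq7}5^n/n!>35$, the remaining terms sum to more than $8.9$. Thus $G(5)>0$.

For $\zeta\geq\zeta^*>1$, the function $g$ is S-shaped with $m=1/\zeta$ and satisfies (\ref{eq:test}). The subadditivity arguments in Theorems 3 and 4 then apply unchanged. For $\zeta<\zeta^*$, we have $G(\zeta)<0$. $\blacksquare$

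\section{DISCUSSION}\label{sec:disc}

\subsection{Multiple Copies}
Suppose that there are $r$ copies of each object and that each bidder wants at most one. The $r$ copies of each bundle are sold at the $(r+1)$th highest bid. The revenue per copy has the form (\ref{eq:rev}), with $g'$ the $\mathrm{Beta}(r+1,n-r)$ density. For $n\geq r+2$ this $g$ is S-shaped, and
\[
\Rev_g(S)=H_n-H_r\geq\ln\frac{n+1}{r+1}.
\]
By Proposition 4 and Theorem 2, separate sale is optimal for the values of Theorems 3 and 4 whenever $n+1\geq e^{t_0}(r+1)$, where $e^{t_0}\approx3.513$.

This constant is sharp. Let $r\to\infty$ with $n/r\to\kappa\in(1,e^{t_0})$. The $(r+1)$th highest of $n$ unit exponentials has variance at most $1/r$, and it converges to $\ln\kappa$ in mean square. Since $d$ is continuous and grows at most linearly, (\ref{eq:d}) tends to $d(\ln\kappa)<0$.

\subsection{Role of the Assumptions}
Without a condition on the distributions, no number of bidders suffices. For two independent Bernoulli values with small mean $\epsilon$, separate sale earns $2\binom n2\epsilon^2+O(\epsilon^3)$. The bundle earns at least $g_n(2\epsilon-\epsilon^2)=4\binom n2\epsilon^2+O(\epsilon^3)$.

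Nor can independence be replaced by joint log-concavity. Let $X_\pm=-S\pm\epsilon U$, with $U$ uniform on $[-1,1]$, and put $b=\sinh(\epsilon)/\epsilon$. Each $X_\pm$ has distribution function $be^x$ for $x\leq-\epsilon$. Its quantile therefore equals $q_{-S}(u)-\ln b$, except for $u=O(\epsilon)$. On that range both quantiles are $O(\epsilon)$, and the total weight is $O(\epsilon^2)$. Hence
\[
\Rev_n(X_\pm)=\Rev_n(-S)-\epsilon^2/6+O(\epsilon^3),
\]
while the bundle earns $2\Rev_n(-S)$. For every $n$, bundling wins when $\epsilon$ is small. Conditioning $S$ on a large bounded interval and adding a constant makes the example nonnegative.

Two extensions are not proved here. First, the case $I=(0,x_1)$ of Proposition 1 uses the log-concavity of the distribution function of $Y$. We do not know whether five bidders suffice when two or more objects are merely MHR. Second, (\emph{A}3) excludes reserve prices, and it excludes the abstention of users with negative values that is allowed in \cite{MK}. The latter restriction is vacuous for the exponential values used in the bundling analysis of \cite{MK}.

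\section{NUMERICAL RESULTS}\label{sec:num}

\begin{table}[htbp]
\caption{Revenue from Two Independent Unit Exponential Objects}
\label{tab:rev}
\centering
\begin{tabular}{|c|c|c|}
\hline
Bidders $n$ & Separate sale & Bundle\\
\hline
2 & 1.0000 & 1.2500\\
3 & 1.6667 & 1.8241\\
4 & 2.1667 & 2.2104\\
5 & 2.5667 & 2.5027\\
6 & 2.9000 & 2.7381\\
7 & 3.1857 & 2.9350\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab:rev} evaluates (\ref{eq:exact}). The bundle leads by about $2\%$ with four bidders and trails by about $2.5\%$ with five. Numerical summation of (\ref{eq:poisson}) gives $\zeta^*\approx4.2$; this estimate is not used in any proof.

We can now evaluate the threshold of \cite{MK} for a pure bundle of $K$ independent unit exponential subcarriers. By Theorem 4, separate sale is strictly better for every $n\geq5$ and $K\geq2$. For $K=2$, the table shows that $N_a^*=5$. For large $K$ the threshold is lower. If $Z$ is the bundle value, the Cauchy--Schwarz inequality applied to (\ref{eq:rev}) gives
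\[
|\Rev_n(Z)-K|\leq\sqrt{K c_n},\qquad c_n=\int_0^1(g_n')^2\,du-1,
\]
with $c_2=1/3$, $c_3=1/5$, and $c_4=13/35$. Separate sale earns $K/2$, $5K/6$, and $13K/12$ in these three cases. For $K\geq54$, the pure bundle therefore wins exactly when $n\leq3$. In particular, $N_a^*=4$ for $128$ independent subcarriers.

\section{Conclusion}\label{sec:conc}
For S-shaped auctions and independent log-concave values, a single instance with two exponential objects decides whether bundling can ever pay. In second-price auctions with symmetric additive bidders and no reserve, it cannot pay once there are five bidders, and this number is sharp. Separate sale remains optimal under arbitrary frequency correlation of Rayleigh subcarriers. A helper in this regime may still bundle to reduce signaling, but no partition fixed in advance will increase its expected revenue.

\appendix[Proof of Proposition 2]
Recall that $\alpha\beta=1$ and $\sigma=\alpha+\beta$. The survival function $\bar F$ of $\alpha S+\beta T$ satisfies $\bar F''+\sigma\bar F'+\bar F=0$, with $\bar F(0)=1$ and $\bar F'(0)=0$. Its hazard rate $h=-\bar F'/\bar F$ therefore solves
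\[
h'=(1-\alpha h)(1-\beta h),\qquad h(0)=0,
\]
and increases strictly to $1/\alpha$. Clearly $Q_\sigma(0+)=0$. The slope $s(t)=Q_\sigma'(t)=1/h(Q_\sigma(t))$ decreases from $\infty$ to $\alpha$, and
\begin{gather*}
s'=-f(s),\\
f(s)=s(s-\alpha)(s-\beta)=s^3-\sigma s^2+s .
\end{gather*}
Hence $v_\sigma=f(s)>0$, and its decay rate is
\[
\nu_\sigma(t)=-v_\sigma'(t)/v_\sigma(t)=f'(s(t)).
\]
We must show that $\nu_\sigma\geq\nu_2$.

Put $y=s-\sigma/3$, which is positive because $s>\alpha\geq\sigma/2$. Then $f=y^3+Ay+B$ and $f'=3y^2+A$, where
\[
A=1-\frac{\sigma^2}{3},\qquad B=\frac{\sigma}{3}-\frac{2\sigma^3}{27}.
\]
Thus $\nu_\sigma$ decreases from $\infty$ to $f'(\alpha)=\alpha(\alpha-\beta)\geq0$. It solves $\nu'=-6\Phi(\nu,\sigma)$, where
\[
\Phi(\nu,\sigma)=y^4+Ay^2+By,\qquad y=\sqrt{(\nu-A)/3}.
\]
These formulas define $\Phi$ for all $\nu>0$ and $\sigma\geq2$. In that range we have $A\leq-1/3$, $B\leq2/27$, and $y>1/3$. At fixed $\nu$, we have $\partial y/\partial\sigma=\sigma/(9y)$, so
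\[
\frac{\partial\Phi}{\partial\sigma}=\frac\sigma9\left(2A+\frac By-2y^2\right)+\frac{(3-2\sigma^2)\,y}{9}.
\]
Since $2A+B/y\leq-2/3+2/9<0$, both terms are negative. Therefore $\Phi(\nu,\sigma)\leq\Phi(\nu,2)$. Also $\Phi(\nu,\sigma)=yf(s)>0$ for $\nu>\alpha(\alpha-\beta)$, and in particular $\Phi(\nu,2)>0$ for all $\nu>0$. Separating variables gives
\[
\int_{\nu_2(t)}^\infty\frac{d\nu}{6\Phi(\nu,2)}=t=\int_{\nu_\sigma(t)}^\infty\frac{d\nu}{6\Phi(\nu,\sigma)}\geq\int_{\nu_\sigma(t)}^\infty\frac{d\nu}{6\Phi(\nu,2)} .
\]
Hence $\nu_\sigma(t)\geq\nu_2(t)$, and $v_\sigma/v_2$ is nonincreasing. $\blacksquare$

\end{document}
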